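\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bqo}{\textsc{bqo}}
\newcommand{\wqo}{\textsc{wqo}}
\newcommand{\bess}{\textsc{bess}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\qo}{\mathrm{qo}}
\newcommand{\chk}{\mathrm{chk}}
\newcommand{\pv}[1]{\langle #1\rangle}

\title[Better quasi-orderings and finite automata]{Better quasi-orderings and finite automata: decidability on trees, and $\Pi^1_2$-completeness without transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set system is better elastic when the quasi-ordering it induces is a better quasi-ordering (BQO). For countable quasi-orderings in general, being a BQO is a $\Pi^1_2$-complete condition. We prove that a quasi-ordering of finite trees recognized by a synchronous nondeterministic tree automaton with $n$ states is a BQO if and only if it is an $\omega^k$-WQO for $k=2\cdot8^n+1$, and that this can be decided in doubly exponential time. An exponential $k$ is necessary. It follows that better elasticity of tree-automatic set systems is decidable. Transitivity is essential: for reflexive relations recognized by synchronous automata on finite words, we prove that the defining condition of BQOs is $\Pi^1_2$-complete.
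\end{abstract}

\maketitle

\section{Introduction}

A \emph{set system} $\cL$ is a family of subsets of some set. It induces a quasi-ordering $\qo(\cL)$ of $\bigcup\cL$, in which $x$ is below $y$ when every member of $\cL$ containing $x$ contains $y$. Akama~\cite{A1,A2} used this construction to connect the order type of a set system, which measures how hard it is to learn, with \emph{well quasi-orderings} (\wqo s) and Nash-Williams' \emph{better quasi-orderings} (\bqo s). He calls $\cL$ a \emph{better elastic set system} (\bess) if $\qo(\cL)$ is a \bqo. He proves that every monotone image of a \bess\ is a \bess, and so has an order type~\cite[Theorem~2]{A2}.

One of his motives is the use of these notions in decision problems, where \bqo s serve to prove termination~\cite{AN}. We ask whether the hypothesis itself can be checked when the set system or the ordering is given by a finite automaton. A relation on finite words or finite trees is \emph{word-automatic} or \emph{tree-automatic} if it is recognized by a finite automaton that reads its arguments synchronously. The closest earlier results are as follows.

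\medskip
(i) A \bqo\ is a quasi-ordering that is an $\alpha$-\wqo\ for every countable ordinal $\alpha$. No single $\alpha$ suffices~\cite{M1}, the first counterexample being Rado's~\cite{Rado}. Marcone~\cite{M2} proved that the countable \bqo s form a $\Pi^1_2$-complete set.

\medskip
(ii) Being a \wqo\ is decidable for word-automatic and tree-automatic quasi-orderings~\cite{Rubin,Kartzow,BGLZ}. Transitivity is not needed for this, because one can decide whether an arbitrary automatic relation has an infinite clique.

\medskip
(iii) Other problems on word-automatic graphs, such as the existence of a Hamiltonian path, are $\Sigma^1_1$-complete~\cite{KL}.

\medskip
We prove that for tree-automatic quasi-orderings the transfinite hierarchy in (i) collapses to a finite level.

\begin{theorem}\label{thm:dec}
Let $(Q,\preceq)$ be a quasi-ordering recognized by a nondeterministic tree automaton with $n$ states, and let $k=2\cdot 8^n+1$. Then $(Q,\preceq)$ is a \bqo\ if and only if it is an $\omega^k$-\wqo. Whether this holds can be decided from the automaton in doubly exponential time.
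\end{theorem}

The level $k$ must grow exponentially with $n$ (Example~\ref{ex:exp}). Call a set system $\{L_i\;;\;i\in I\}$ \emph{tree-automatic} if $\{(i,x)\;;\;i\in I,\ x\in L_i\}$ is a tree-automatic relation. Tree-automatic relations are effectively closed under first-order definitions~\cite{BG}, so an automaton for $\qo(\cL)$ can be computed from one for $\cL$.

\begin{corollary}
It is decidable whether a tree-automatic set system is a \bess.
\end{corollary}

The definition of a \bqo\ makes sense for every reflexive relation, and a relation satisfying it is called \emph{better}. In contrast with (ii), dropping transitivity now raises the complexity as far as it can go, even on words.

\begin{theorem}\label{thm:hard}
The set of synchronous automata on finite words that recognize a better reflexive relation is $\Pi^1_2$-complete under many-one reductions.
\end{theorem}

For countable relations in general, transitivity makes no such difference. By a lemma of Pouzet (see~\cite{M1,M2}), every reflexive relation on $\omega$ contains a partial ordering that is a \bqo\ exactly when the relation is better. Our two theorems show that no algorithm does the same for automata.

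Two ingredients have precedents. A reduction to a single path of the tree is used for bad sequences in~\cite{BGLZ}. Splicing words and then appealing to transitivity is used in~\cite{KRB} to count equivalence classes.

Section~\ref{sec:pre} fixes the notation and introduces bad towers, which are finite certificates that an ordering is not a \bqo. Section~\ref{sec:ray} concentrates a bad array along one ray of the binary tree. Section~\ref{sec:descent} turns the resulting array into a bad tower. Section~\ref{sec:short} bounds the height of the tower and proves Theorem~\ref{thm:dec}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and depends only on Section~\ref{sec:arrays}.

\section{Better quasi-orderings and tree automata}\label{sec:pre}

\subsection{Bad arrays}\label{sec:arrays}

See~\cite{M1,Peq} for barriers and for the facts recalled here. A quasi-ordering is an \emph{$\alpha$-\wqo} if no barrier of lexicographic order type at most $\alpha$ carries a bad function into it. The barrier $[\omega]^k$ has order type $\omega^k$. A function $f$ on it is bad if $f(n_0,\dots,n_{k-1})\not\preceq f(n_1,\dots,n_k)$ whenever $n_0<\dots<n_k$.

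For infinite $N\subseteq\omega$, let $[N]^\omega$ be the space of infinite subsets of $N$. We write $X^j$ for $X$ without its first $j$ elements, and $X^-$ for $X^1$. If $a<\min Y$, we write $aY$ for $\{a\}\cup Y$. An \emph{array} is a locally constant function on some $[N]^\omega$. It is \emph{bad} for a relation $R$ if $f(X)\mathrel{R}f(X^-)$ holds for no $X$. A reflexive relation is better if it has no bad array, and a \bqo\ is a better quasi-ordering in this sense.

\begin{proposition}[Nash-Williams~\cite{NW1}]\label{prop:nw}
An array on $[N]^\omega$ with finitely many values is constant on $[M]^\omega$ for some infinite $M\subseteq N$.
\end{proposition}

We refer to an application of this proposition as \emph{shrinking} $N$.

\subsection{Trees, contexts and matrices}

Fix a finite alphabet with a blank letter $\square$. A \emph{tree} is a labelling of $\{0,1\}^*$ that is blank at almost every node. The all-blank tree is also written $\square$. The subtree of $t$ at a node $v$ is $t_v$, and $a(t_0,t_1)$ is the tree with root label $a$ and subtrees $t_0,t_1$. Words are regarded as trees along the leftmost ray.

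Consider a nondeterministic tree automaton that reads two superposed trees. Let it have $n$ states, counting the one used for blank subtrees. Let $\pv{s,t}\in\{0,1\}^n$ be the column vector of the states it can reach at the root, and let $\iota$ be the row vector of accepting states. All products are Boolean. The vector $\pv{s,t}$ is a bilinear function of $\pv{s_0,t_0}$ and $\pv{s_1,t_1}$, and this function is determined by the two root labels.

Until the proof of Theorem~\ref{thm:dec} is complete, we fix such an automaton and a quasi-ordering $(Q,\preceq)$ with
\[
\iota\pv{s,t}=1\iff s,t\in Q\text{ and }s\preceq t .
\]

A \emph{step} consists of a label, a direction in $\{0,1\}$, and a \emph{side tree}, to be attached in the other direction. A finite word $u$ of steps is a \emph{context}, that is, a tree with one hole. Filling the hole with $t$ gives the tree $ut$. A step or context is \emph{blank} if all its labels and side trees are blank.

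Contexts are \emph{parallel} if they have the same word of directions. Parallel contexts $u,v$ determine a Boolean matrix $[u,v]$ such that
\[
\pv{us,vt}=[u,v]\pv{s,t},\qquad [uu',vv']=[u,v][u',v'].
\]
The matrix of two parallel steps depends only on their direction, their labels, and the vector of their side trees.

\subsection{Towers}

\begin{definition}
A \emph{tower of height $k$} is a list of contexts
\[
(u;\ e_k,m_k,e_{k-1},\dots,m_1,e_0)
\]
with the following properties.
\begin{enumerate}
\item The $e_i$ and $m_i$ are nonempty and all parallel, and $e_0$ is blank.
\item Every matrix $[e_i,e_j]$ is idempotent.
\item Put $p_k=\iota[u,u]$, $p_{i-1}=p_i[m_i,m_i]$ and $g_0=\pv{\square,\square}$. Then $p_i[e_i,e_i]=p_i$ for all $i$, and $p_0g_0=1$.
\end{enumerate}
Put
\[
T_i=[e_i,e_i][m_i,e_i][e_{i-1},e_i][e_{i-1},m_i],\qquad g_i=T_ig_{i-1}.
\]
The \emph{value} of the tower is $p_kg_k$. The tower is \emph{bad} if its value is $0$.
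\end{definition}

For $i\le k$ and $0<j_1<\dots<j_i$, let $w_i(j_1,\dots,j_i)$ be the tree of the form $e_i^*m_ie_{i-1}^*\cdots e_1^*m_1\square$ in which $m_i,\dots,m_1$ are the factors numbered $j_1,\dots,j_i$, counting from $0$. Suppose that each term of $j_1,j_1',\dots,j_i,j_i'$ exceeds the previous one by at least $2$. Then idempotency gives
\begin{equation}\label{eq:stagger}
\pv{w_i(j_1,\dots,j_i),\ w_i(j'_1,\dots,j'_i)}=T_i\cdots T_1g_0=g_i .
\end{equation}

\begin{lemma}\label{lem:sound}
If there is a bad tower of height $k$, then $Q$ is not an $\omega^k$-\wqo.
\end{lemma}

\begin{proof}
We have $k\ge1$, since $p_0g_0=1$. Put
\[
f(n_1,\dots,n_k)=u\,w_k\bigl(2(kn_1+1),\,2(kn_2+2),\dots,2(kn_k+k)\bigr).
\]
These trees are in $Q$ by (3). For $n_0<\dots<n_k$, equation \eqref{eq:stagger} gives
\[
\iota\pv{f(n_0,\dots,n_{k-1}),f(n_1,\dots,n_k)}=p_kg_k=0.\qedhere
\]
\end{proof}

\section{Bad arrays along one ray}\label{sec:ray}

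For a ray $\xi\in\{0,1\}^\omega$, let $W_\xi$ be the set of infinite words of steps whose directions spell $\xi$. Trees correspond bijectively to the words in $W_\xi$ with almost all steps blank. An array into $W_\xi$ is \emph{narrow} if, for each $h$, the $h$-th step of $f(X)$ takes only finitely many values. Steps are numbered from $0$.

\begin{lemma}\label{lem:ray}
If $Q$ is not a \bqo, then for some ray $\xi$ there is a bad array into $Q$ that is narrow as an array into $W_\xi$.
\end{lemma}

\begin{proof}
Let $f$ be a bad array. For a node $v$, let $\chi_v(X)$ record the label of $f(X)$ at $v$, whether $f(X)_v$ is blank, and the vectors
\[
\pv{f(X)_v,f(X)_v},\qquad \pv{f(X)_v,f(X^-)_v}.
\]
By repeated shrinking, choose $N_0\supset N_1\supset\cdots$ with increasing minima $n_0,n_1,\dots$ such that $\chi_v(s\cup Y)$ is independent of $Y\in[N_h]^\omega$ whenever $|v|=h$ and $s\subseteq\{n_0,\dots,n_{h-1}\}$. Restrict $f$ to the subsets of $\{n_0,n_1,\dots\}$ and rename $n_h$ as $h$. Now
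\begin{equation}\label{eq:causal}
\chi_v(X)\text{ depends only on }X\cap[0,|v|).
\end{equation}

For $\min X\ge|v|$, let $C$ be the context of $f(X)$ with its hole at $v$, and put
\[
c_v=\iota[C,C],\qquad \pi_v=\pv{f(X)_v,f(X^-)_v}.
\]
By \eqref{eq:causal}, these vectors do not depend on $X$. Call $v$ \emph{critical} if $c_v\pi_v=0$. The root is critical.

We claim that a critical node $v$ has a critical child. Take $X$ with $\min X>|v|$. Then $f(X)_v=a(x_0,x_1)$ and $f(X^-)_v=a(y_0,y_1)$ with the same label $a$, and $\pv{x_0,x_0}=\pv{y_0,y_0}$. If neither child is critical, then
\[
C\,a(x_0,x_1)\preceq C\,a(y_0,x_1)\preceq C\,a(y_0,y_1).
\]
Transitivity gives $c_v\pi_v=1$, which proves the claim. So there is a ray $\xi$ of critical nodes.

Put $X_h=(X\cap[0,h])\cup\{h+1,h+2,\dots\}$. Let $f'(X)\in W_\xi$ be the word whose $h$-th step is the $h$-th step of $f(X_h)$. By \eqref{eq:causal}, this step and the $h$-th step of $f(X)$ have the same matrix with themselves, and one is blank exactly when the other is. Hence $f'(X)$ is a tree in $Q$, and $f'$ is locally constant. It is narrow because $X_h$ takes finitely many values for each $h$.

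It remains to show that $f'$ is bad. Let $m=\min X$, and let $v$ be the node of $\xi$ of length $m$. The first $m$ steps of $f'(X)$ and $f'(X^-)$ coincide, and they form a context $C'$ with $\iota[C',C']=c_v$. For $h\ge m$ we have $(X^-)_h=(X_h)^-$. So, by \eqref{eq:causal}, the $h$-th steps of $f'(X)$ and $f'(X^-)$ have the same matrix as those of $f(X)$ and $f(X^-)$. Therefore $\iota\pv{f'(X),f'(X^-)}=c_v\pi_v=0$.
\end{proof}

\section{From bad arrays to bad towers}\label{sec:descent}

\begin{proposition}\label{prop:tower}
If $Q$ is not a \bqo, then there is a bad tower.
\end{proposition}

Fix a ray $\xi$ and a narrow bad array $f_0$ as in Lemma~\ref{lem:ray}. We shall repeatedly cut off the ends of the values of the array and replace them by a fixed infinite word. Each round adds one level to a tower. It also fixes one more element of the argument on which the place of the cut depends, and this forces the process to stop.

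\subsection{Stages}

An \emph{interval} of an infinite set $H\subseteq\omega$ is a set $[h,h')$ with $h<h'$ in $H$. A \emph{segment} on an interval $I$ is a context whose directions are those of $\xi$ on $I$. We write $[x,y]_I$ for the matrix of the restrictions of $x$ and $y$ to $I$, and omit $I$ when it is clear.

\begin{definition}
Let $\cS=(H,e,p,g)$ consist of an infinite set $H$, a word $e\in W_\xi$, a row vector $p$ and a column vector $g$. Suppose that $p[e,e]_I=p$ and $[e,e]_Ig=g$ for all intervals $I$ of $H$.

A word $x\in W_\xi$ \emph{ends by} $h\in H$ if it agrees with $e$ from $h$ on and $\iota[x,x]_{[0,h)}=p$. It then ends by every later element of $H$. Let $D_\cS$ be the set of words that end by some $h$. If $x$ and $y$ end by $h$, put
\[
x\sqsubseteq y\iff \iota[x,y]_{[0,h)}\,g=1 .
\]
This does not depend on $h$. We call $\cS$ a \emph{stage} if $D_\cS\ne\emptyset$ and $\sqsubseteq$ is transitive. The stage \emph{fails} if $pg=0$.
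\end{definition}

Replacing $H$ by an infinite subset changes neither $D_\cS$ nor $\sqsubseteq$.

The \emph{initial stage} has $e$ blank and $g=g_0$. By Ramsey's theorem, choose $H$ so that $[e,e]_I$ is independent of $I$, and hence idempotent. Then $\iota[f_0(X),f_0(X)]_{[0,h)}$ is eventually constant in $h\in H$. After shrinking, its eventual value is a fixed vector $p$. In this stage $pg=1$, the relation $\sqsubseteq$ is a restriction of $\preceq$, and $f_0$ is a narrow bad array.

\begin{definition}
A stage $\cS'=(H',d,p',g')$ is \emph{derived} from $\cS=(H,e,p,g)$ if $H'\subseteq H$ and each interval $I$ of $H'$ carries a segment $m_I$ with $p'[m_I,m_I]=p$, in such a way that
\[
g'=[d,d]_I\,[m_I,d]_I\,[e,d]_I\,[e,m_I]_I\;g
\]
and each of these four matrices is independent of $I$.
\end{definition}

Let $\sqsubseteq'$ be the relation of $\cS'$. For $x\in D_{\cS'}$ that ends before $I$, let $x^I\in D_\cS$ be the word equal to $x$ before $I$, to $m_I$ on $I$, and to $e$ after $I$. Suppose that $x,y$ end by $h$, and that $h<h_1<h_2<h_3<h_4$ are in $H'$. For $I=[h_1,h_2)$ and $J=[h_3,h_4)$, the formula for $g'$ gives
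\begin{equation}\label{eq:lift}
x\sqsubseteq' y\iff x^I\sqsubseteq y^J .
\end{equation}
Applying this with three successive intervals shows that the transitivity of $\sqsubseteq'$ is automatic. So is $[d,d]_Ig'=g'$, because $[d,d]_I$ is idempotent. Given the segments $m_I$, we therefore have a derived stage as soon as $p'[d,d]_I=p'$ and $D_{\cS'}\neq\emptyset$.

\begin{lemma}\label{lem:chain}
If a failing stage is obtained from the initial stage by $k$ derivations, then there is a bad tower of height $k$.
\end{lemma}

\begin{proof}
Let the stages be $(H_i,e_i,p_i,g_i)$ for $0\le i\le k$. By Ramsey's theorem, thin $H_k$ so that all $[e_i,e_j]_I$ are independent of $I$, and hence idempotent. Restrict the words $e_i$ to one interval $I$ of $H_k$, and let $m_i$ be the segment $m_I$ of the $i$-th derivation. Take a word that ends by $h$ in the last stage, and let $u$ consist of its first $h$ steps. This is a tower with the same vectors $p_i$ and $g_i$.
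\end{proof}

\subsection{Loops and exits}

Fix a stage $\cS=(H,e,p,g)$. The \emph{type} of $x\in D_\cS$ at $c\in H$ is the pair
\[
\bigl(\iota[x,x]_{[0,c)},\ [e,x]_{[c,h)}\,g\bigr),
\]
where $x$ ends by $h>c$. There are at most $4^n$ types. For a type $\tau=(p',\kappa)$, and segments $\ell,v$ on an interval of $H$, we say that
\begin{itemize}
\item $\ell$ is a \emph{$\tau$-loop} if $p'[\ell,\ell]=p'$ and $[e,\ell]\kappa=\kappa$;
\item $v$ is a \emph{$\tau$-exit} if $p'[v,v]=p$ and $[e,v]g=\kappa$.
\end{itemize}
Let $x$ have type $\tau$ at $c$, and let $c'>c$ be in $H$. The restriction of $x$ to $[c,c')$ is a $\tau$-loop if $x$ also has type $\tau$ at $c'$. It is a $\tau$-exit if $x$ ends by $c'$.

Two segments on $I$, together with the restriction of $e$ to $I$, determine a table of nine matrices. Call $\cS$ \emph{uniform} if the set of tables obtained in this way is the same for all intervals $I$ of $H$. By Ramsey's theorem, every stage becomes uniform after $H$ is thinned.

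\begin{lemma}\label{lem:loop}
Let $\cS$ be uniform, and let $\tau=(p',\kappa)$ be the type of some $x\in D_\cS$ at some $c\in H$. Let $\ell$ be a $\tau$-loop and $v$ a $\tau$-exit on the same interval. Then there is a derived stage $(H',d,p',g')$ such that $d$ is a $\tau$-loop on every interval of $H$, every $m_I$ is a $\tau$-exit, and $p'g'=p'[v,\ell]\kappa$.
\end{lemma}

\begin{proof}
Enumerate $H$ as $h_0<h_1<\cdots$. On each $[h_i,h_{i+1})$ choose segments $\ell_i,v_i$ with the same table as $\ell,v$. Let $d$ be arbitrary before $h_0$ and equal to $\ell_0\ell_1\cdots$ from there on. It is a $\tau$-loop on every interval of $H$.

For $I=[h_i,h_j)$, let $m_I$ be $v_i$ continued by $e$. This is a $\tau$-exit, and $[m_I,d]\kappa=[v,\ell]\kappa$. Ramsey's theorem gives $H'\subseteq H$ on whose intervals the four matrices are constant, and these define $g'$. The word equal to $x$ before $c$ and to $d$ afterwards ends in the new stage. Finally,
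\[
p'g'=p'[d,d][m_I,d][e,d]\kappa=p'[m_I,d]\kappa=p'[v,\ell]\kappa.\qedhere
\]
\end{proof}

If no stage derived from $\cS$ fails, then all $\tau,\ell,v$ as in Lemma~\ref{lem:loop} satisfy
\begin{equation}\label{eq:absorb}
p'[v,\ell]\kappa=1 .
\end{equation}

\subsection{The descent}

\begin{lemma}\label{lem:descent}
Let $\cS=(H,e,p,g)$ be a stage from which no failing stage is derived. Let $f:[N]^\omega\to D_\cS$ be a narrow bad array, and let $\lambda:[N]^\omega\to H$ be an array such that $f(X)$ ends by $\lambda(X)$.

Then there are a derived stage $\cS'$, an element $b\in N$, an infinite $N'\subseteq N$ above $b$, a narrow bad array $f':[N']^\omega\to D_{\cS'}$, and a function $\varphi$, such that $f'(Y)$ ends by $\varphi(\lambda(bY))$ for all $Y$.
\end{lemma}

\begin{proof}
We may assume that $\cS$ is uniform, by thinning $H$ and rounding $\lambda$ up. The rounding is absorbed into $\varphi$.

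\smallskip
\emph{Step 1.} We find $b$, $N'$ and a narrow bad array $f^*:[N']^\omega\to D_\cS$ such that
\begin{equation}\label{eq:short}
f^*(X)\text{ ends by }\lambda(bX^-).
\end{equation}
Shrink $N$ so that the following data do not depend on the choice of $a<b<\min Y$:
\begin{itemize}
\item whether $\lambda(aY)<\lambda(bY)$;
\item the type $\tau=(p',\kappa)$ of $f(bY)$ at $\lambda(aY)$;
\item the row vector $\iota[f(bY),f(Y)]_{[0,\lambda(aY))}$.
\end{itemize}
Now let $a<b$ be the first two elements of $N$, and let $N'$ be the rest. If the inequality in the first item is false, then $\lambda(lY)\le\lambda(bY)$ for all $lY\in[N']^\omega$, and we take $f^*=f$.

Suppose that it is true. For $lY\in[N']^\omega$ put $c=\lambda(aY)$ and $c'=\lambda(bY)$, so that $c<c'$. Let $f^*(lY)$ be equal to $f(lY)$ before $c$ and to $f(bY)$ from $c$ on. This defines a narrow array. Both $f(lY)$ and $f(bY)$ have type $\tau$ at $c$, so $f^*(lY)$ ends by $c'$. This is \eqref{eq:short}. By the third item and $f(bY)\not\sqsubseteq f(Y)$, we have
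\begin{equation}\label{eq:stillbad}
f^*(lY)\not\sqsubseteq f(Y).
\end{equation}

The word $f(lY)$ has type $\tau$ at both $c$ and $c'$, so its restriction $\ell$ to $[c,c')$ is a $\tau$-loop. The restriction $v$ of $f(bY)$ to $[c,c')$ is a $\tau$-exit. The truth value of $f^*(lY)\sqsubseteq f(lY)$ is $p'[v,\ell]\kappa$, which is $1$ by \eqref{eq:absorb}. Thus $f^*(Y)\sqsubseteq f(Y)$ for every $Y\in[N']^\omega$. By \eqref{eq:stillbad} and transitivity, $f^*$ is bad.

\smallskip
\emph{Step 2.} Among $\lambda(bY)$ and the next $4^n$ elements of $H$, there are two at which $f^*(Y)$ has the same type. Shrink $N'$ so that their places in this list and their common type are independent of $Y$. From now on $\tau=(p',\kappa)$ denotes this type. Let $c(Y)$ be the first of the two elements. It is a function of $\lambda(bY)$, and $c(Y)\ge\lambda(bY)$.

Some interval of $H$ carries a $\tau$-loop and some interval carries a $\tau$-exit. By uniformity, every interval carries both. Let $\cS'=(H',d,p',g')$ be given by Lemma~\ref{lem:loop}. Let $f'(Y)$ be equal to $f^*(Y)$ before $c(Y)$ and to $d$ from $c(Y)$ on. Then $f'$ is a narrow array into $D_{\cS'}$, and $f'(Y)$ ends by the first element of $H'$ above $c(Y)$. This defines $\varphi$.

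Suppose that $f'(X)\sqsubseteq' f'(Y)$, where $Y=X^-$. By \eqref{eq:lift}, we have $f'(X)^I\sqsubseteq f'(Y)^J$ for suitable intervals $I,J$ beginning after $c(X)$ and $c(Y)$. Between $c(X)$ and the beginning of $I$, the word $f^*(X)$ is a $\tau$-exit $v$, and $d$ is a $\tau$-loop. Since $[e,m_I]g=\kappa$, the truth value of $f^*(X)\sqsubseteq f'(X)^I$ is $p'[v,d]\kappa$. This is $1$ by \eqref{eq:absorb}. Hence
\[
f^*(X)\sqsubseteq f'(Y)^J .
\]
By \eqref{eq:short}, $f^*(X)$ agrees with $e$ from $c(Y)$ on. The words $f'(Y)^J$ and $f^*(Y)$ agree before $c(Y)$, and both have type $\tau$ there. So $f^*(X)\sqsubseteq f^*(Y)$, a contradiction. Therefore $f'$ is bad.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tower}]
Suppose that there is no bad tower. By Lemma~\ref{lem:chain}, no stage obtained from the initial one by derivations fails. Let $\lambda_0(X)$ be the least $h$ by which $f_0(X)$ ends.

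Applying Lemma~\ref{lem:descent} repeatedly gives stages $\cS_i$, narrow bad arrays $f_i$ on $[N_i]^\omega$, and elements $b_i\in N_i$ below $N_{i+1}$. Each $f_i(Y)$ ends by some $\lambda_i(Y)$ that is a function of
\[
\lambda_0(\{b_0,\dots,b_{i-1}\}\cup Y).
\]
Since $\lambda_0$ is constant near $\{b_0,b_1,\dots\}$, the function $\lambda_i$ is constant for large $i$. As $f_i$ is narrow, it then has finitely many values. After shrinking, it has a single value $x$, and $x\not\sqsubseteq x$ in $\cS_i$. So $\cS_i$ fails, a contradiction.
\end{proof}

\section{Short towers and the decision procedure}\label{sec:short}

\begin{lemma}\label{lem:short}
A bad tower of least height has height at most $2\cdot8^n+1$.
\end{lemma}

\begin{proof}
Let $(u;e_k,m_k,\dots,e_0)$ be such a tower. Define parallel contexts by $V_k=V'_k=u$ and
\[
V_{i-1}=V_i\,e_i\,m_i\,e_{i-1}\,e_{i-1}\,e_{i-1},\qquad
V'_{i-1}=V'_i\,e_i\,e_i\,e_i\,m_i\,e_{i-1}.
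\]
Put $q_i=\iota[V_i,V'_i]$. Then
\[
q_i=p_kT_k\cdots T_{i+1}[e_i,e_i],\qquad \iota[V_i',V_i']=p_i,\qquad [e_i,e_i]g_i=g_i .
\]
In particular $q_ig_i=p_kg_k=0$.

Suppose that $k\ge2\cdot8^n+2$. Then there are even indices $b<a\le k-2$ at which $(p_i,q_i,g_i)$ takes the same value $(p,q,g)$. Write $d=e_a$, $e=e_b$, $V=V_a$ and $V'=V_a'$. Since $p[d,d]=p[e,e]=p$, the lists
\begin{align*}
&(V';\ e,\ d,\ e_a,m_a,\dots,e_0),\\
&(u;\ e_k,m_k,\dots,e_a,\ e,\ e_b,m_b,\dots,e_0)
\end{align*}
are towers. Their heights are $a+1$ and $k-(a-b)+1$, both less than $k$. So both have value $1$. By idempotency, this says that
\[
p[d,e]g=1,\qquad q[e,d]g=1 .
\]

For $r=1,2,3$, let $t_r=w_b(6+2r,12+2r,\dots,6b+2r)$. By \eqref{eq:stagger}, $\pv{t_r,t_{r'}}=g$ whenever $r<r'$. The two equations therefore give
\[
Ve\,t_1\preceq V'd\,t_2\preceq V'e\,t_3 .
\]
By transitivity, $1=q[e,e]g=qg$, a contradiction.
\end{proof}

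\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Proposition~\ref{prop:tower} and Lemmas~\ref{lem:sound} and~\ref{lem:short}, the following are equivalent: $Q$ is not a \bqo; there is a bad tower of height at most $k=2\cdot8^n+1$; $Q$ is not an $\omega^k$-\wqo.

Let $j\le k$. Consider $2j+1$ nonempty parallel contexts, one of which is the blank context $e_0$, and a context $u$. Whether they form a bad tower depends only on $\iota[u,u]$ and on the table of their pairwise matrices.

These tables can be listed. First compute all tables of pairwise vectors of $2j+1$ trees, the distinguished one being blank: start from the all-blank tuple and close under joining two tuples below new roots. This gives the tables of tuples of steps. Closing those under entrywise products gives the tables of tuples of contexts. The vectors $\iota[u,u]$ are computed in the same way. There are $2^{O(k^2n^2)}$ tables, so the time is doubly exponential.
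\end{proof}

The following variant of Rado's ordering shows that the level of the collapse can be exponential, already on words.

\begin{example}\label{ex:exp}
For a fixed alphabet $\Gamma$ and each $t$, there is a nonempty $K\subseteq\Gamma^+$ whose shortest word has length $r\ge2^t$ and whose complement has a nondeterministic automaton with $O(t)$ states. One takes the complete runs of a $t$-bit counter; the automaton guesses an error.

Consider the words $x$ over $\Gamma$ and one extra letter that end with a letter of $\Gamma$. Let $x_1>\dots>x_{\rho(x)}$ be the positions of the letters from $\Gamma$, and let $w(x)$ be the word they spell in this order. Write
\begin{itemize}
\item $x\le y$ if $\rho(x)\le\rho(y)$ and $x_j\le y_j$ for all $j\le\rho(x)$;
\item $x\ll y$ if, for some $i\le\rho(x)$ with $i<\rho(y)$, we have $x_i<y_{i+1}$ and $x_j\le y_j$ for all $j\le i$.
\end{itemize}
Let $x\preceq y$ if $x\ll y$, or if $x\le y$ and one of the following holds: $w(x)$ is length-lexicographically smaller than $w(y)$; $w(x)=w(y)\notin K$; or $w(x)=w(y)$ and $x_{\rho(x)}=y_{\rho(y)}$.

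This is a quasi-ordering. Indeed, $x\ll y\ll z$ and $x\ll y\le z$ each imply $x\ll z$. Also $x\le y\ll z$ implies either $x\ll z$, or $x\le z$ with $\rho(x)<\rho(z)$. It is recognized with $O(t)$ states: read from the right, the positions alternate as $y_1\ge x_1\ge y_2\ge\cdots$ until $\ll$ is witnessed, so only one letter needs to be stored.

Writing a shortest word of $K$ at the positions $s\in[\omega]^r$ gives a bad function. So $\preceq$ is not an $\omega^r$-\wqo.

However, it is an $\omega^{r-1}$-\wqo. A barrier of order type at most $\omega^{r-1}$ contains some $[N]^j$ with $j<r$, by Proposition~\ref{prop:nw}. So suppose that $x(X)$ is a bad array depending only on the first $j<r$ elements of $X$. The relation $\le$ is Higman's ordering of the decreasing sequences of positions, hence a \bqo~\cite{NW2}. After shrinking, $x(X)\le x(X^-)$ and $w$ does not decrease. Badness then forces $w$ to be a fixed word of $K$ along $X,X^1,X^2,\dots$, say of length $\rho\ge r$. It also forces $x_\rho$ to increase strictly and $x_i(X)\ge x_{i+1}(X^-)$. Hence $x_1(X)\ge x_\rho(X^j)$. Fixing the first $j$ elements of $X$ fixes the left side and leaves the right side unbounded, a contradiction.
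\end{example}

\section{Better relations without transitivity}\label{sec:hard}

We prove Theorem~\ref{thm:hard}. Being a barrier is a $\Pi^1_1$ condition, so being better is $\Pi^1_2$. For hardness, take a sentence
\begin{equation}\label{eq:sigma}
\exists z\in2^\omega\ \forall\beta\in\omega^\omega\ \exists j\ \ P(z{\restriction}j,\ \beta{\restriction}j)
\end{equation}
with $P$ recursive. We shall effectively construct an irreflexive word-automatic relation $\to$ on a regular set $V$ such that \eqref{eq:sigma} holds if and only if some array $f$ satisfies
\begin{equation}\label{eq:hom}
f(X)\to f(X^-)\quad\text{for all }X .
\end{equation}
The complement of $\to$ in $V^2$ is then reflexive, and it is better exactly when \eqref{eq:sigma} is false.

Think of $f(X),f(X^1),f(X^2),\dots$ as the rows of a picture. The automaton compares adjacent rows, so it can run a computation along each column. Each row will list a finite part of a well-founded tree, and the columns will check these lists.

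\subsection{Scripts and the relation}

For $z\in2^\omega$, let $S^z$ be the set of nonempty $\sigma\in\omega^{<\omega}$ with the following property: every $\rho$ of the same length with $\rho\le\sigma$ coordinatewise satisfies $P(z{\restriction}j,\rho{\restriction}j)$ for some $j\le|\sigma|$.
\begin{itemize}
\item[(S1)] If $z$ witnesses \eqref{eq:sigma}, then every $\beta$ has a prefix in $S^z$, by K\"onig's lemma.
\item[(S2)] Otherwise there is $\beta$ such that $\sigma\notin S^z$ whenever $\sigma(i)\ge\beta(i)$ for all $i<|\sigma|$.
\end{itemize}
Fix a Turing machine $M$ that accepts a pair $(\zeta,\sigma)$, with $\zeta\in\{0,1\}^*$, exactly when $|\zeta|\ge|\sigma|$ and $\sigma\in S^z$ for the extensions $z$ of $\zeta$. Let it read at most $|\sigma|$ bits of $\zeta$, so that its running time is bounded in terms of $\sigma$.

We compare finite sequences in the Kleene--Brouwer order: $\sigma<\sigma'$ if $\sigma$ properly extends $\sigma'$ or is smaller at their first difference. The \emph{children} of $\sigma$ are the sequences $\sigma^\frown k$.

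The \emph{tags} are $\triangleright,0,1,\mathtt a,\mathtt b,\mathtt t,\mathtt L,\mathtt I,\mathtt E$. For $\sigma=(k_1,\dots,k_r)$ put $\bar\sigma=\mathtt a^{k_1}\mathtt b\cdots\mathtt a^{k_r}\mathtt b$. A \emph{block} with \emph{label} $\sigma$ is either a \emph{leaf block} $\mathtt L\bar\sigma\mathtt t^j\mathtt E$ or an \emph{inner block} $\mathtt I\bar\sigma\mathtt E$. A \emph{script} is a word $\triangleright\zeta B_1\cdots B_r$, where $\zeta\in\{0,1\}^*$ and the $B_i$ are blocks. It is \emph{correct} if
\begin{itemize}
\item the labels increase strictly;
\item each inner block immediately follows a block labelled by a child of its own label;
\item for each leaf block $\mathtt L\bar\sigma\mathtt t^j\mathtt E$, the machine $M$ accepts $(\zeta,\sigma)$ within $j$ steps.
\end{itemize}

\begin{lemma}\label{lem:checker}
There are a word $\chk(\triangleright)$ and partial functions $\Phi_\gamma$ on words, one for each tag $\gamma$, that have word-automatic graphs and the following property. If we put $\chk(w\gamma)=\Phi_\gamma(\chk(w))$, then a script $w$ is correct if and only if $\chk(w)$ is defined.
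\end{lemma}

\begin{proof}
The word $\chk(w)$ holds a finite control state and, on separate tracks, $\zeta$, the previous label, the current label, and a configuration of $M$. The tags $0,1,\mathtt a,\mathtt b$ are appended to the appropriate track. The tags $\mathtt L,\mathtt I$ move the current label to the track of the previous one and reset $M$. The tag $\mathtt t$ performs one step of $M$, unless it has halted. At $\mathtt E$, the function is defined only if the block meets the conditions above. A synchronous automaton can check each of these operations, including the order and the child relation on the codes $\bar\sigma$.
\end{proof}

A \emph{row} is a finite word divided into \emph{cells}, each ending with $\#$. A cell either contains only spaces or is an \emph{event}. An event consists of a tag, a word called its \emph{state}, and trailing spaces. Let $V$ be the set of rows whose tags spell a script with last block $\mathtt{IE}$. This script need not be correct, and $V$ is regular.

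Let $x\in V$ have events in the cells $c_0<\dots<c_r$, with tags $\gamma_i$ and states $s_i$. Use primed letters for $y\in V$. Put $x\to y$ if $|x|\le|y|$, the two rows have $\#$ at the same places among the first $|x|$, and there is an increasing map $\pi:\{0,\dots,r\}\to\{0,\dots,r'\}$ with $\pi(0)=0$ and $\pi(r)=r'$ such that:
\begin{itemize}
\item[(E1)] $c_{i+1}=c'_{\pi(i)}$ for $i<r$.
\item[(E2)] $\gamma'_{\pi(i)}=\gamma_i$ for $i\le r$.
\item[(E3)] Let $i\ge1$. If $\gamma_i\notin\{\mathtt L,\mathtt I\}$, then $\pi(i)=\pi(i-1)+1$. If $\gamma_i=\mathtt I$, then a block of $y$ begins strictly between the events $\pi(i-1)$ and $\pi(i)$.
\item[(E4)] $s_0=\chk(\triangleright)$, and $s_{i+1}=\Phi_{\gamma_{i+1}}(s'_{\pi(i)})$ for $i<r$.
\end{itemize}

The map $\pi$ is determined by (E1). An automaton checks (E1)--(E3) by remembering the last tag of $x$ and which tags $y$ has shown since. By (E1), condition (E4) compares words in the same cell. So $\to$ is word-automatic. It is irreflexive because $c_0<c_1=c'_0$.

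\subsection{From a witness to an array}

\begin{lemma}\label{lem:complete}
If \eqref{eq:sigma} holds, then some array satisfies \eqref{eq:hom}.
\end{lemma}

\begin{proof}
Let $z$ be a witness, and let $U$ be the set of sequences with no proper prefix in $S^z$. By (S1), $U$ is a well-founded tree, so the Kleene--Brouwer order well-orders it. Give each $\sigma\in U$ a block $B_\sigma$. If $\sigma\in S^z$, this is a leaf block with enough tags $\mathtt t$ for $M$ to finish. Otherwise it is an inner block.

Form the transfinite word consisting of $\triangleright$, then $z$, then the blocks $B_\sigma$ in increasing order. Its positions are well-ordered, and its last block is $\mathtt{IE}$. The set $U_m$ of members of $U$ with all entries at most $m$ is finite, by K\"onig's lemma. Let $F_m$ consist of the position of $\triangleright$, the positions of the first $\max\{|\sigma|\;;\;\sigma\in U_m\}$ bits of $z$, and the positions in the blocks $B_\sigma$ with $\sigma\in U_m$. The finite sets $F_m$ increase with $m$. Within $F_m$, an inner block $B_\sigma$ immediately follows $B_{\sigma^\frown m}$.

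For $X\in[\omega]^\omega$ and $\nu\in F_{\min X}$, we define a number $c(X,\nu)$ and a word $w(X,\nu)$ by recursion on $\nu$. At the first position they are $\min X$ and $\triangleright$. Otherwise let $\mu$ be the predecessor of $\nu$ in $F_{\min X}$, let $\gamma$ be the tag at $\nu$, and put
\[
c(X,\nu)=c(X^-,\mu),\qquad w(X,\nu)=w(X^-,\mu)\,\gamma .
\]
Induction on $\nu$ shows that both are locally constant in $X$, that $c(X,\nu)$ is the $|w(X,\nu)|$-th element of $X$, and that $c(X,\nu)$ increases strictly with $\nu\in F_{\min X}$.

The word $w(X,\nu)$ is a prefix of a correct script. Indeed, the recursion walks down from $\nu$, taking predecessors in larger and larger sets $F_m$. It goes through each block letter by letter. On leaving an inner block $B_\sigma$, it enters some $B_{\sigma^\frown m}$. When it reaches $z$, say in $F_m$, all the labels it has passed are in $U_m$, so it goes through enough bits for $M$ to accept the leaf labels. Hence $\chk(w(X,\nu))$ is defined.

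Give cell number $c$ a fixed width, large enough for a tag and any $\chk(w)$ with $|w|\le c+1$. For each $\nu\in F_{\min X}$, let $f(X)$ have an event in the cell $c(X,\nu)$, with the tag at $\nu$ and the state $\chk(w(X,\nu))$. Let it have no other events, and let it stop after the last one. Then $f$ is an array into $V$.

Take for $\pi$ the inclusion $F_{\min X}\subseteq F_{\min X^-}$. Conditions (E1), (E2) and (E4) hold by construction. For (E3), no position is inserted immediately before a tag other than $\mathtt L,\mathtt I$, and the new block $B_{\sigma^\frown\min X^-}$ is inserted immediately before each inner block $B_\sigma$.
\end{proof}

\subsection{From an array to a witness}

\begin{lemma}\label{lem:witness}
If some array $f:[N]^\omega\to V$ satisfies \eqref{eq:hom}, then \eqref{eq:sigma} holds.
\end{lemma}

\begin{proof}
Let $\zeta(X)$ be the bit string in the script of $f(X)$. By (E2) and (E3), $\pi$ maps $\triangleright\zeta(X)$ onto a prefix of $\triangleright\zeta(X^-)$, and it maps each block onto an equal block.

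For each $X$, local constancy gives an initial part $s$ of $X$ such that $f(X)=f(s\cup Y)$ for all $Y\in[N]^\omega$ above $s$. Consequently:
\begin{itemize}
\item[(a)] For each $X$, and all $Y$ with $\min Y$ large enough, $\zeta(X)$ is a prefix of $\zeta(Y)$ and every block of $f(X)$ occurs in $f(Y)$.
\end{itemize}
In particular, some $z\in2^\omega$ extends all the $\zeta(X)$. We show that $z$ is a witness.

Let $\pi_j$ be the map for $f(X^j)\to f(X^{j+1})$. The \emph{column} of the event $i$ of $f(X)$ is the sequence of events $i_j$ of $f(X^j)$ given by
\[
i_0=i,\qquad i_{j+1}=\pi_j(i_j-1)\quad\text{as long as }i_j>0 .
\]
By (E1), these events all lie in the same cell. The first events of the rows $f(X^j)$ lie in strictly increasing cells. So every column is finite, and it ends with an event numbered $0$.

Let $w$ be the word of tags of the column, read from its end. By (E4), $\chk(w)$ is defined. Inside a block, and inside $\triangleright\zeta$, the column moves back one letter at a time. From the first tag of a block, it moves to the image of the last tag of the preceding block, or of $\triangleright\zeta$. So if the event $i$ closes a block, then $w$ is a script, and it is correct by Lemma~\ref{lem:checker}. Moreover, since the $\pi_j$ are increasing, the column passes through an image of every event of $f(X)$ before $i$. We conclude:
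\begin{itemize}
\item[(b)] The labels in each row $f(X)$ increase strictly.
\item[(c)] The label of each leaf block of $f(X)$ is in $S^z$.
\item[(d)] If $B$ is an inner block of $f(X)$, then its image in $f(X^{|B|-1})$ immediately follows a block labelled by a child of the label of $B$.
\end{itemize}

Let $A$ be the set of all labels occurring in the rows $f(X)$. It contains the empty sequence. Let $\sigma\in A\setminus S^z$. By (c), $\sigma$ labels an inner block $B$ of some $f(X)$. For $j\ge|B|-1$, the block preceding the image of $B$ in $f(X^j)$ is labelled by a child of $\sigma$, by (d). These labels increase strictly with $j$, by (E3) and (b). So $\sigma$ has infinitely many children in $A$.

Suppose that $z$ is not a witness, and take $\beta$ as in (S2). Starting from the empty sequence $\sigma_0$, we can choose $\sigma_{j+1}=\sigma_j{}^\frown k_j\in A$ with $k_j\ge\beta(j)$, because no such $\sigma_j$ is in $S^z$. Then $\sigma_0>\sigma_1>\cdots$. By (a), there is $X$ so sparse that $\sigma_{j+1}$ is a label in $f(X^j)$ for every $j$.

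Consider the column of the last event of $f(X)$. We claim that, for every $j$, its event $i_j$ exists and lies in a block with label at least $\sigma_j$. This holds for $j=0$. If it holds for $j$, then by (b) the block of $f(X^j)$ labelled $\sigma_{j+1}$ lies wholly before $i_j$. So the event $i_j-1$, and hence its image $i_{j+1}$, lies in a block with label at least $\sigma_{j+1}$. The column is therefore infinite, a contradiction.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:witness} complete the proof of Theorem~\ref{thm:hard}.

\begin{thebibliography}{99}

\bibitem{AN} P.~A. Abdulla and A.~Nyl\'en, \emph{Better quasi-ordered transition systems}, arXiv:cs/0409052.

\bibitem{A1} Y.~Akama, \emph{Set systems: order types, continuous nondeterministic deformations, and quasi-orders}, arXiv:1106.5294.

\bibitem{A2} Y.~Akama, \emph{A new order theory of set systems and better quasi-orderings}, arXiv:1112.2801.

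\bibitem{BGLZ} P.~Bergstr\"a{\ss}er, M.~Ganardi, A.~W. Lin and G.~Zetzsche, \emph{Ramsey quantifiers over automatic structures: complexity and applications to verification}, LICS 2022; arXiv:2205.09015.

\bibitem{BG} A.~Blumensath and E.~Gr\"adel, \emph{Automatic structures}, LICS 2000, 51--62.

\bibitem{KRB} {\L}.~Kaiser, S.~Rubin and V.~B\'ar\'any, \emph{Cardinality and counting quantifiers on omega-automatic structures}, STACS 2008; arXiv:0802.2866.

\bibitem{Kartzow} A.~Kartzow, \emph{First-order model checking on generalisations of pushdown graphs}, arXiv:1202.0137.

\bibitem{KL} D.~Kuske and M.~Lohrey, \emph{Some natural decision problems in automatic graphs}, J. Symbolic Logic \textbf{75} (2010), 678--710.

\bibitem{M1} A.~Marcone, \emph{Foundations of BQO theory}, Trans. Amer. Math. Soc. \textbf{345} (1994), 641--660.

\bibitem{M2} A.~Marcone, \emph{The set of better quasi orderings is $\Pi^1_2$-complete}, Math. Logic Quart. \textbf{41} (1995), 373--383.

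\bibitem{NW1} C.~St.~J.~A. Nash-Williams, \emph{On well-quasi-ordering transfinite sequences}, Proc. Cambridge Philos. Soc. \textbf{61} (1965), 33--39.

\bibitem{NW2} C.~St.~J.~A. Nash-Williams, \emph{On better-quasi-ordering transfinite sequences}, Proc. Cambridge Philos. Soc. \textbf{64} (1968), 273--290.

\bibitem{Peq} Y.~Pequignot, \emph{Towards better: a motivated introduction to better-quasi-orders}, arXiv:1604.05866.

\bibitem{Rado} R.~Rado, \emph{Partial well-ordering of sets of vectors}, Mathematika \textbf{1} (1954), 89--95.

\bibitem{Rubin} S.~Rubin, \emph{Automata presenting structures: a survey of the finite string case}, Bull. Symbolic Logic \textbf{14} (2008), 169--209.

\end{thebibliography}
\end{document}
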